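\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dn}{dn}

\begin{document}
\title[A ladder of longevity bonds]{Mean-variance investment and hedging with a ladder of longevity bonds in a jump CIR model}
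\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many longevity bonds a time-consistent mean-variance insurer needs, and with which maturities. Mortality follows a CIR process with jumps, trading is frictionless, and $n$ maturities are chosen from a fixed compact interval beyond the planning horizon. We construct an equilibrium that does not depend on wealth and allows for a unit linked liability. For jump densities that are continuous and positive on $[0,\infty)$ and have an exponential tail, we obtain two sharp rates. Without a liability, the value lost against a complete longevity market is of order $1/n$ if jump risk is priced and $1/n^3$ otherwise, with explicit constants. In contrast, the minimax hedging variance of unit linked endowments maturing in the same interval decays geometrically. Its rate, and maturities attaining this rate, are given by elliptic functions. Finally, as the mean of exponentially distributed jumps tends to zero, $n$ bonds earn the share $n(n-1)/((n+1)(n+2))$ of the jump premium, whatever their maturities.
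\end{abstract}
\maketitle

\section{Introduction}

The obligations of a life insurer fall due at many dates, while longevity bonds exist for few maturities. If the force of mortality is a one-factor diffusion, this is harmless, because one longevity bond replicates all others, see e.g.\ \cite{aew}. Jumps change the picture. A mortality jump of size $x$ multiplies a bond price by $e^{-bx}$, where $b$ depends on the maturity, so every further maturity is a new asset. \cite{bs} solve the time-consistent mean-variance problem of an insurer who trades a single longevity bond. They simulate it for a Cox-Ingersoll-Ross process with exponential jumps (JCIR process) and find that the mean and variance of terminal wealth hardly react to the maturity of the bond, or to the presence of jumps. One might infer that the supply of maturities is unimportant. We therefore ask: \emph{how many maturities does the insurer in this model need, and which ones?}

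The game-theoretic treatment of the mean-variance problem is due to \cite{bc} and \cite{bm}. \cite{cz} characterizes the solution in a semimartingale market through the F\"ollmer-Schweizer decomposition of the mean-variance tradeoff. In these works the traded assets are fixed, as they are in the study of mean-variance hedging with $n$ given bonds by \cite{xk}. When all maturities are traded, bond markets with jumps can be approximately complete, see \cite{bkr}, although exact completeness typically fails, see \cite{bz}. Completion by power-jump assets and by bonds is treated in \cite{cns} and \cite{co}. For forward curves with infinite-dimensional Brownian noise, \cite{ak} prove convergence of hedges with finitely many maturities under the pricing measure. We are not aware of a sharp rate in the number of bonds, or of an optimal choice of maturities, in a market with a continuum of jump sizes.

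We work in the JCIR model with $n$ maturities in a fixed compact interval beyond the horizon. All results concern the wealth-independent equilibrium of Theorem \ref{thm_eq}; we do not discuss whether there are others. The first two main results require a jump density that is continuous and positive on $[0,\infty)$ and has an exponential tail. First, for an insurer without liabilities, we find the exact asymptotics of the value lost against a complete longevity market (Theorem \ref{thm_inv}). If jump risk is priced, the loss is of order $1/n$ for every choice of maturities, the best constant is approached by crowding them at the long end, and the bond positions grow exponentially in $n$. Secondly, hedging behaves quite differently (Theorem \ref{thm_hedge}). The minimax hedging variance of unit linked endowments decays geometrically at an explicit rate. We give maturities that attain this rate and show that equally spaced ones do not. Thirdly, we let the jumps become small (Theorem \ref{thm_small}). In this limit the maturities are irrelevant and a single bond earns none of the jump premium, which explains the simulations mentioned above. The number of bonds does matter: with exponential jumps, $n$ bonds earn the share $n(n-1)/((n+1)(n+2))$.

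The proofs reduce the equilibrium to extremal problems for exponential sums. There we use classical tools: Cauchy's determinant, the kernels of M\"untz spaces (\cite{bez}), the comparison of Christoffel functions for different weights (\cite{nevai}) and Zolotarev's third problem (\cite{bt}).

Section 2 describes the market. In Section 3 we construct the equilibrium and reduce its value to a deterministic problem, which Section 4 solves for exponential weights. Section 5 contains the two rates, and Section 6 the small-jump limit together with numerical values. An analytic lemma is proved in the appendix.

\medskip
\textbf{Notation.} Positive constants $c,C$ may change from line to line. They never depend on the number or the choice of maturities, on time or on the current state. We write $x\asymp y$ if $cy\le x\le Cy$. The relation $x\sim y$ means that $x/y\to1$ as $n\to\infty$, uniformly in the maturities and in time. A dot denotes the time derivative.

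\section{Model Setup}

Fix a horizon $T>0$. The space $(\Omega,\mathcal F,\mathbb P)$ carries three independent objects: a Brownian motion $W$, a Poisson random measure $N$ with intensity $\vartheta(dx)dt$, and a L\'evy martingale $X$ with jumps larger than $-1$ and $\Var X_t=vt$, $0<v<\infty$. They generate the filtration $(\mathcal F_t)$. We take $\vartheta=\varrho F$, where $\varrho>0$ and $F$ is a law on $(0,\infty)$ with a density $f$ and with $m_2:=\int x^2\,\vartheta(dx)<\infty$. The next condition is imposed only where it is mentioned.

\begin{assumption}\label{ass}
The density $f$ is continuous and strictly positive on $[0,\infty)$, and $-x^{-1}\ln f(x)\to\alpha\in(0,\infty)$ as $x\to\infty$.
\end{assumption}

Interest is deterministic and all amounts are compounded to time $T$. The stock then satisfies $dS_t=S_{t-}(\mu\,dt+dX_t)$, where $\mu$ is the excess return. As in \citet[Section 6]{bs}, where $F$ is exponential, the force of mortality solves
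\[
d\lambda_t=[\beta\theta-(\beta+\kappa\sigma)\lambda_t]\,dt+\sigma\sqrt{\lambda_t}\,dW_t+\int_0^\infty x\,N(dt,dx),
\]
with $\lambda_0,\beta,\theta,\sigma,\kappa>0$. Longevity bonds are priced under an equivalent measure $\Q$. Under $\Q$, the process $W-\int\kappa\sqrt{\lambda}\,dt$ is a Brownian motion and $N$ has intensity $(1+\psi)\vartheta(dx)dt$, where $\psi>-1$. Jump risk is \emph{priced} if $\psi\neq0$. Let $\cL$ be the $\Q$-generator of $\lambda$.

Let $\Gamma_s$ be gamma distributed with shape $2\beta\theta/\sigma^2$ and scale $\frac{\sigma^2}{2}\int_0^se^{-(\beta+\kappa\sigma)t}dt$. Comparison with a CIR process started at zero shows that, under both measures, $\lambda_{t+s}$ given $\mathcal F_t$ is stochastically larger than $\Gamma_s$. In particular, the values of integrands at $\lambda=0$ are irrelevant.

Put $I_t:=\exp(-\int_0^t\lambda_s\,ds)$. The affine structure (see \cite{dfs}) gives
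\begin{equation}\label{eq:B}
L(s,\lambda):=\E^{\Q}_\lambda[I_s]=A(s)e^{-B(s)\lambda},\qquad B'=1-\beta B-\tfrac{\sigma^2}{2}B^2,\quad B(0)=0.
\end{equation}
Here $A$ is continuous with values in $(0,1]$, and $B$ increases strictly to a finite limit $\bar B$. Up to a constant factor, an investment in the bond with maturity $\tau$ is worth $Y^\tau_t=I_tL(\tau-t,\lambda_t)$.

Exposures to mortality risk are elements of the Hilbert space $\mathcal H:=\mathbb R\times L^2(\vartheta)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Define
\[
\pi:=-(\kappa\sqrt\lambda,\ \psi),\qquad e_b:=(-\sigma b\sqrt\lambda,\ e^{-bx}-1),\qquad
\nabla w:=\big(\sigma\sqrt\lambda\,w_\lambda,\ w(\lambda+x)-w(\lambda)\big).
\]
For a predictable $\mathcal H$-valued process $Z=(Z^0,Z^1)$ we write
\[
Z\cdot dM:=Z^0dW+\int Z^1(x)\,\big(N(dt,dx)-\vartheta(dx)dt\big),\qquad Z\cdot dM^\Q:=Z\cdot dM+\langle Z,\pi\rangle\,dt.
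\]
These are martingale increments under $\mathbb P$ and $\Q$, respectively. Functions of the state are evaluated at left limits when they serve as integrands. It\^o's formula yields $dY^\tau_t=Y^\tau_{t-}\,e_{B(\tau-t)}\cdot dM^\Q_t$.

\begin{definition}
Fix $\mathcal I=[T_-,T_+]$ with $T<T_-<T_+<\infty$. A \emph{ladder} is a set $\bT=\{T_1,\dots,T_n\}$ of $n\ge1$ distinct points of $\mathcal I$. We put $b_j=b_j(t):=B(T_j-t)$. The orthogonal projection of $\mathcal H$ onto the span of $e_{b_1},\dots,e_{b_n}$ is denoted by $\Pi=\Pi(t,\lambda)$, and $Z^\perp:=Z-\Pi Z$.
\end{definition}

An allocation rule is a predictable process $u=(u_S,u_1,\dots,u_n)$ of amounts held in the stock and in the bonds of the ladder. With $Z^u:=\sum_ju_je_{b_j}$, the wealth satisfies
\[
dP^u_t=u_S\,(\mu\,dt+dX_t)+Z^u\cdot dM^\Q_t .
\]
We call $u$ \emph{admissible} if $\E\int_0^T(u_S^2+\|Z^u\|^2)dt+\E\big(\int_0^T|\langle Z^u,\pi\rangle|dt\big)^2<\infty$.

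\section{Optimization Problem}

The insurer has sold unit linked endowments, which deliver the stock to the survivors at a date $\tau\in\mathcal I$. Their value at the horizon is
\[
D=H_TL(\tau-T,\lambda_T),\qquad H_t:=h\,I_tS_t/S_0,
\]
where $h\ge0$ measures the size of the book. Given $(P_t,\lambda_t,H_t)=(p,\lambda,h)$ and a risk aversion $\gamma>0$, the objective is
\[
J(t,p,\lambda,h,u):=\E_{t,p,\lambda,h}[P^u_T-D]-\frac\gamma2\Var_{t,p,\lambda,h}[P^u_T-D].
\]

\begin{definition}
An admissible feedback rule $u^\star(t,\lambda,h)$ is an \emph{equilibrium} if, for all $(t,p,\lambda,h)$ with $t<T$, $\lambda>0$, and for all $K<\infty$,
\[
\limsup_{\varepsilon\downarrow0}\ \sup_{\tilde u}\ \frac{J(t,p,\lambda,h,u^\star+\tilde u)-J(t,p,\lambda,h,u^\star)}{\varepsilon}\le0 .
\]
The supremum runs over predictable $\tilde u$ with $|\tilde u|\le K$ that vanish outside $[t,t+\varepsilon]$.
\end{definition}

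We first measure what a ladder fails to span. Let $\cX_t$ be the span of the functions $1-e^{-b_jx}$, $1\le j\le n$. The range of $\Pi$ consists of the vectors $(\sigma\sqrt\lambda\,\xi'(0),\xi)$ with $\xi\in\cX_t$. Define
\begin{align*}
\Delta(t)&:=\min\{\|\psi-\xi\|^2_{L^2(\vartheta)}:\xi\in\cX_t,\ \xi'(0)=\kappa/\sigma\},&\delta^2&:=\sup_t\Delta(t),\\
\epsilon&:=\sup_t\min\{\|\xi\|^2_{L^2(\vartheta)}:\xi\in\cX_t,\ \xi'(0)=1/\sigma\},&\eta&:=\sup_{t,\lambda}\|(\sigma\sqrt\lambda,x)^\perp\|.
\end{align*}

\begin{lemma}\label{lem_delta}
We have $\delta\le|\psi|\sqrt\varrho+\kappa\sqrt{m_2}/\sigma$, $\epsilon\le m_2/\sigma^2$, $\eta^2\le m_2$ and
\[
\frac{\lambda}{\lambda+\epsilon}\,\Delta(t)\le\|\pi^\perp(t,\lambda)\|^2\le\Delta(t).
\]
\end{lemma}

\begin{proof}
The first three bounds follow by inserting multiples of $(1-e^{-b_1x})/b_1$, which lies between $0$ and $x$. Next,
\[
\|\pi^\perp\|^2=\min_{\xi\in\cX_t}\big\{\lambda(\kappa-\sigma\xi'(0))^2+\|\psi-\xi\|^2_{L^2(\vartheta)}\big\},
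\]
which gives the upper bound. For any $\xi\in\cX_t$, we correct its slope with a multiple of the minimizer in the definition of $\epsilon$ and obtain $\sqrt\Delta\le\|\psi-\xi\|_{L^2(\vartheta)}+|\kappa-\sigma\xi'(0)|\sqrt\epsilon$. The Cauchy-Schwarz inequality gives the lower bound.
\end{proof}

Thus $\pi^\perp$ is bounded, although $\pi$ is not. This allows us to treat the equilibrium as a perturbation of pricing under $\Q$.

Let $\iota\in\{0,1\}$. We say that a function $w(t,\lambda)$, differentiable in $\lambda>0$, \emph{solves} $\dot w+\cL w-\iota\lambda w+k=0$ if, from every starting point,
\begin{equation}\label{eq:sol}
d\big(I_t^\iota w(t,\lambda_t)\big)=I^\iota_t\big(-k(t,\lambda_t)\,dt+\nabla w\cdot dM^\Q_t\big).
\end{equation}
Put $\cP^\iota_sk(\lambda):=\E^\Q_\lambda[I_s^\iota k(\lambda_s)]$ and $\cG^\iota k(t,\cdot):=\int_t^T\cP^\iota_{s-t}k(s,\cdot)\,ds$. Let $|Z|_r$ denote the $L^r(0,T)$-norm of $t\mapsto\sup_\lambda\|Z(t,\lambda)\|$. The next lemma is proved in the appendix.

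\begin{lemma}\label{lem_lin}
Let $k$ be bounded and Borel measurable.
\begin{enumerate}[(i)]
\item If $k=k(\lambda)$ and $0<s\le T$, then $\sup_\lambda\|\nabla\cP^\iota_sk\|\le Cs^{-1/2}\sup_\lambda(\cP^0_sk^2)^{1/2}$.
\item If $k=k(t,\lambda)$, there is a bounded function $w$ with bounded $\nabla w$ that solves
\[
\dot w+\cL w-\iota\lambda w+\langle\pi^\perp,\nabla w\rangle+k=0,\qquad w(T,\cdot)=0.
\]
It satisfies $w=\cG^\iota(k+\langle\pi^\perp,\nabla w\rangle)$ and $|\nabla w|_r\le C|\nabla\cG^\iota k|_r$ for $r\in\{2,\infty\}$.
\end{enumerate}
The constants depend on $F$ only through an upper bound for $m_2$.
\end{lemma}

Define
\[
g^\infty(t,\lambda):=\E^\Q_{t,\lambda}\int_t^T\|\pi\|^2ds,\qquad \ell^\infty(t,\lambda):=L(\tau-t,\lambda).
\]
Since $\|\pi\|^2=\kappa^2\lambda+\varrho\psi^2$, the function $g^\infty$ is affine in $\lambda$ with slope in $[0,\kappa^2T]$. Hence $\|(\nabla g^\infty)^\perp\|\le\kappa^2T\eta$. Moreover, $\nabla\ell^\infty=\ell^\infty e_{B(\tau-t)}$ is bounded. We may therefore apply Lemma \ref{lem_lin}(ii) twice, and we let
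\begin{align}
w&\ \text{ belong to }\ \iota=0,\quad k=\langle\pi^\perp,\nabla g^\infty\rangle+\Delta-\|\pi^\perp\|^2,\label{eq:w}\\
z&\ \text{ belong to }\ \iota=1,\quad k=\langle\pi^\perp,\nabla\ell^\infty\rangle.\label{eq:z}
\end{align}
Then $g:=g^\infty-\int_t^T\Delta(s)ds+w$ and $\ell:=\ell^\infty+z$ solve
\begin{equation}\label{eq:pide}
\dot g+\cL g+\langle\pi^\perp,\nabla g\rangle+\|\Pi\pi\|^2=0,\qquad
\dot\ell+\cL\ell-\lambda\ell+\langle\pi^\perp,\nabla\ell\rangle=0,
\end{equation}
with $g(T,\cdot)=0$ and $\ell(T,\cdot)=L(\tau-T,\cdot)$.

\begin{theorem}\label{thm_eq}
For every ladder, the rule $u^\star$ determined by
\[
u_S^\star=\frac{\mu}{\gamma v}+h\ell,\qquad \sum_{j=1}^nu_j^\star e_{b_j}=\Pi\Big(\frac{\pi-\nabla g}{\gamma}+h\nabla\ell\Big)
\]
is an equilibrium. Starting from $(t,p,\lambda,h)$, its terminal surplus is
\begin{equation}\label{eq:surplus}
\begin{split}
P_T^{u^\star}-D={}&p+\frac{\mu^2(T-t)}{\gamma v}+\frac{g(t,\lambda)}\gamma-h\ell(t,\lambda)+\frac{\mu}{\gamma v}(X_T-X_t)\\
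&+\int_t^T\Big(\frac{\Pi\pi+(\nabla g)^\perp}{\gamma}-H_{s-}(\nabla\ell)^\perp\Big)\cdot dM_s .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
The vectors $e_{b_j}$ are linearly independent, so $u^\star$ is well defined. We have $|u_S^\star|+\|Z^{u^\star}\|\le C(1+\sqrt\lambda+H)$. Since $H\le hS/S_0$, and since $S$ and $\lambda$ are independent and square integrable, $u^\star$ is admissible. By \eqref{eq:sol}, \eqref{eq:pide} and the product rule,
\begin{align*}
dg(s,\lambda_s)&=\big(\langle\Pi\pi,\nabla g\rangle-\|\Pi\pi\|^2\big)ds+\nabla g\cdot dM_s,\\
d\big(H_s\ell(s,\lambda_s)\big)&=H_{s-}\big(\ell\,(\mu\,ds+dX_s)+\langle\Pi\pi,\nabla\ell\rangle\,ds+\nabla\ell\cdot dM_s\big).
\end{align*}
Hence the drift of $P^{u^\star}_s+\mu^2(T-s)/(\gamma v)+g/\gamma-H\ell$ vanishes, and collecting the martingale terms gives \eqref{eq:surplus}.

Denote the surplus \eqref{eq:surplus} by $\Xi$. A deviation $\tilde u$ adds $\tilde M+\tilde A$ to it, where
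\[
\tilde M=\int\tilde u_S\,dX+\int Z^{\tilde u}\cdot dM,\qquad\tilde A=\int\big(\mu\tilde u_S+\langle Z^{\tilde u},\pi\rangle\big)ds .
\]
As $Z^{\tilde u}$ lies in the range of $\Pi$, \eqref{eq:surplus} yields $\gamma\Cov(\Xi,\tilde M)=\E\tilde A$. The change in $J$ is therefore
\[
-\gamma\Cov(\Xi,\tilde A)-\frac\gamma2\Var(\tilde M+\tilde A)\le\gamma\,\big\|\E[\Xi\,|\,\mathcal F_{t+\varepsilon}]-\E\Xi\big\|_{L^2}\,\|\tilde A\|_{L^2}.
\]
The first norm tends to zero by \eqref{eq:surplus}, and the second is $O(\varepsilon)$ uniformly in $\tilde u$.
\end{proof}

The form of $u^\star$ is the one known from \cite{bc} and \cite{cz}. For $n=1$, the first equation in \eqref{eq:pide} is, up to the factor $\gamma$, the linear equation of \cite{bs}. Their Feynman-Kac solution requires the jump component of $\Pi\pi$ to be smaller than one. For exponential jumps with mean $1/\alpha$ and $\lambda\downarrow0$, this component tends to $-\psi(1+\alpha/(2b_1))(1-e^{-b_1x})$, which exceeds one for large $x$ under their parameter values. The construction above needs no such condition.

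We study two quantities at time zero. For $h=0$, let $E_\bT$ and $\Var_\bT$ be the mean and variance of $P^{u^\star}_T$, and let $V_\bT:=E_\bT-\frac\gamma2\Var_\bT$ be the \emph{equilibrium value}. A complete longevity market corresponds to $\Pi=\mathrm{id}$, that is, to
\[
E_\infty:=p+\frac1\gamma\Big(\frac{\mu^2T}{v}+\E^\Q\!\int_0^T\|\pi\|^2dt\Big),\qquad
\Var_\infty:=\frac1{\gamma^2}\Big(\frac{\mu^2T}{v}+\E\int_0^T\|\pi\|^2dt\Big)
\]
and $V_\infty:=E_\infty-\frac\gamma2\Var_\infty$. The \emph{hedging variance} is the variance per squared unit of a large book,
\begin{equation}\label{eq:R}
\cR_\bT(\tau):=\lim_{h\to\infty}\frac{\Var[P_T^{u^\star}-D]}{h^2}=\E\int_0^TH_t^2\|(\nabla\ell)^\perp\|^2dt,
\end{equation}
where $H_0=1$ on the right-hand side.

\begin{proposition}\label{prop_red}
Let $\omega(\epsilon):=\int_0^Ts^{-1/2}\|\epsilon/(\epsilon+\Gamma_s)\|_{L^2}\,ds$, so that $\omega(\epsilon)\to0$ as $\epsilon\to0$. Each of the numbers
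\[
\gamma(E_\infty-E_\bT),\qquad\gamma^2(\Var_\infty-\Var_\bT),\qquad2\gamma(V_\infty-V_\bT)
\]
differs from $\int_0^T\Delta(t)dt$ by at most $C\zeta$, where $\zeta:=\eta+\delta^2\omega(\epsilon)$. Moreover, $|\nabla w|_\infty\le C\zeta$. The constant depends on $F$ only through an upper bound for $m_2$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem_delta}, the function $k$ in \eqref{eq:w} satisfies $|k|\le C\eta+\delta^2\epsilon/(\epsilon+\lambda)$. Hence
\[
(\cP^0_sk^2)^{1/2}\le C\eta+\delta^2\|\epsilon/(\epsilon+\Gamma_s)\|_{L^2}.
\]
Lemma \ref{lem_lin} now bounds first $\cG^0k$ and $\nabla\cG^0k$, then $\nabla w$, and finally $w$ by $C\zeta$. From \eqref{eq:surplus} we read off
\begin{align*}
\gamma(E_\infty-E_\bT)&=\int_0^T\Delta\,dt-w(0,\lambda_0),\\
\gamma^2(\Var_\infty-\Var_\bT)&=\E\int_0^T\big(\|\pi^\perp\|^2-\|(\nabla g)^\perp\|^2\big)dt.
\end{align*}
Here $\|(\nabla g)^\perp\|^2\le C\zeta^2\le C\zeta$, and $0\le\E\int_0^T(\Delta-\|\pi^\perp\|^2)dt\le C\delta^2\omega(\epsilon)$ by Lemma \ref{lem_delta}. The third number is twice the first minus the second.
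\end{proof}

\section{Explicit projections}

In this section $t$ is fixed and we use the weight $e^{-ax}dx$, $a>0$. Constants may depend on $a$. Put $b_0:=0$, $\nu_j:=b_j+a/2$ and
\[
\Sigma=\Sigma_a(t):=\sum_{j=0}^n(a+2b_j),\qquad R=R_a(t):=\frac1{12}\Big(\Sigma^3-\sum_{j=0}^n(a+2b_j)^3\Big).
\]
Since $0\le b_j\le\bar B$, we have $\Sigma\asymp n$, $R\asymp n^3$ and $R\sim\Sigma^3/12$. Let $\cK\subset L^2(0,\infty)$ be the span of $e^{-\nu_0x},\dots,e^{-\nu_nx}$.

\begin{lemma}\label{lem_ker}
There are orthogonal functions $\varphi_0,\varphi_1\in\cK$ with squared norms $\Sigma$ and $R$ such that
\[
\int_0^\infty\varphi\varphi_0\,dx=\varphi(0),\qquad\int_0^\infty\varphi\varphi_1\,dx=\varphi'(0)+\frac\Sigma2\varphi(0),\qquad\varphi\in\cK.
\]
For every $x_0>0$, the integral $\int_{x_0}^\infty(\varphi_0^2/\Sigma+\varphi_1^2/R)\,dx$ tends to zero as $n\to\infty$, uniformly in $t$ and in the ladder.
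\end{lemma}

\begin{proof}
Let $\Theta(s):=\prod_{j=0}^n(s-\nu_j)/(s+\nu_j)$ and
\[
\hat\varphi_0(s):=1-\Theta(s),\qquad\hat\varphi_1(s):=\Big(s+\frac\Sigma2\Big)\Theta(s)-s+\frac\Sigma2 .
\]
As $s\to\infty$, we have $\ln\Theta(s)=-\Sigma/s-\sum_j(2\nu_j)^3/(12s^3)+O(s^{-5})$. It follows that
\[
\hat\varphi_0(s)=\Sigma/s+O(s^{-2}),\qquad\hat\varphi_1(s)=R/s^2+O(s^{-3}).
\]
Both functions are rational, and their only poles are simple ones among the points $-\nu_j$. So they are Laplace transforms of functions $\varphi_0,\varphi_1\in\cK$ with $\varphi_0(0)=\Sigma$, $\varphi_1(0)=0$ and $\varphi_1'(0)=R$. The values $\hat\varphi_0(\nu_j)=1$ and $\hat\varphi_1(\nu_j)=\Sigma/2-\nu_j$ verify the two identities on a basis of $\cK$. Inserting $\varphi=\varphi_0$ and $\varphi=\varphi_1$ gives the norms and the orthogonality.

The Fourier transforms of $\Sigma^{-1}\varphi_0(x/\Sigma)$ and $\Sigma^{-2}\varphi_1(x/\Sigma)$ are
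\[
1-e^{\mathrm i\Phi(y)}\quad\text{and}\quad\big(\mathrm iy+\tfrac12\big)e^{\mathrm i\Phi(y)}-\mathrm iy+\tfrac12,\qquad\Phi(y):=2\sum_{j=0}^n\arctan\frac{\nu_j}{\Sigma y}.
\]
We have $|\Phi(y)-1/y|\le Cn^{-2}|y|^{-3}$. Along any sequence of times and ladders with $n\to\infty$, both transforms therefore converge for $y\ne0$ and are bounded by $C\min(1,1/|y|)$. By Plancherel's theorem the rescaled functions converge in $L^2$. Their $L^2$-norms on $(\Sigma x_0,\infty)$ thus tend to zero, which is the last claim.
\end{proof}

For $0\le b\le\bar B$ define the product
\[
\cB_a(t,b):=\prod_{j=1}^n\Big(\frac{b-b_j(t)}{b+b_j(t)+a}\Big)^2 .
\]

\begin{proposition}\label{prop_expl}
\begin{enumerate}[(i)]
\item The minimum of $\int_0^\infty(\psi-\xi)^2e^{-ax}dx$ over $\xi\in\cX_t$ with $\xi'(0)=\kappa/\sigma$ is
\begin{equation}\label{eq:Da}
\Delta_a=\frac{\psi^2}{\Sigma}+\frac1R\Big(\frac{\Sigma-a}{2}\,\psi-\frac\kappa\sigma\Big)^2 .
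\end{equation}
For the minimizer, $(\psi-\xi)e^{-ax/2}$ is a linear combination of $\varphi_0$ and $\varphi_1$.
\item For $\Lambda\ge0$ and $0<b\le\bar B$,
\[
\min_{\xi\in\cX_t}\Big\{\Lambda(b-\xi'(0))^2+\int_0^\infty(1-e^{-bx}-\xi)^2e^{-ax}dx\Big\}
=\frac{b^2\,\cB_a(t,b)}{(a+b)^2(a+2b)}\,\frac{\Sigma'}{\Sigma}\,\frac{1+\Lambda R'}{1+\Lambda R},
\]
where $\Sigma',R'$ are formed like $\Sigma,R$ after adjoining $b_{n+1}:=b$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The map $\xi\mapsto\varphi=(\psi-\xi)e^{-ax/2}$ is a bijection from the competitors onto the set of $\varphi\in\cK$ with $\varphi(0)=\psi$ and $\varphi'(0)=-\kappa/\sigma-a\psi/2$. By Lemma \ref{lem_ker}, these conditions say that the inner products of $\varphi$ with $\varphi_0$ and $\varphi_1$ are $\psi$ and $(\Sigma-a)\psi/2-\kappa/\sigma$. The claim follows from orthogonality.

(ii) We may assume that $b\ne b_j$ for all $j$. We compute the Gram determinant of the functions $1-e^{-b_jx}$, $1\le j\le n$, for the quadratic form $\Lambda\xi'(0)^2+\int\xi^2e^{-ax}dx$. After multiplication by $e^{-ax/2}$ they become $e^{-\nu_0x}-e^{-\nu_jx}$ and span the hyperplane $\cK_0$ of $\cK$ orthogonal to $\varphi_0$. The squared distance of $e^{-\nu_0x}$ from $\cK_0$ is $1/\Sigma$. For $\Lambda=0$ the Gram determinant is therefore $\Sigma\,\mathsf C$, where $\mathsf C:=\det(1/(\nu_i+\nu_j))_{0\le i,j\le n}$. On $\cK_0$, the derivative at zero is represented by $\varphi_1\in\cK_0$. So the rank-one term multiplies the determinant by $1+\Lambda R$.

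The required minimum is the quotient of the Gram determinants with and without $b$. By Cauchy's formula, adjoining $\nu=b+a/2$ multiplies $\mathsf C$ by $\Theta(\nu)^2/(2\nu)$, and $\Theta(\nu)^2=b^2\cB_a(t,b)/(a+b)^2$.
\end{proof}

For exponential jumps with mean $1/\alpha$ we obtain $\Delta=\varrho\alpha\Delta_\alpha$. In this case the ladder enters $\Delta$ only through two power sums.

Now let Assumption \ref{ass} hold and take $0<a<\alpha<a'$. Then $ce^{-a'x}\le f(x)\le Ce^{-ax}$. The last two factors in Proposition \ref{prop_expl}(ii) lie in $[1,C]$, uniformly in $\Lambda$. Hence
\begin{equation}\label{eq:blaschke}
c\,b^2\cB_{a'}(t,b)\le\|e_b^\perp\|^2\le C\,b^2\cB_a(t,b),\qquad0<b\le\bar B,\quad\lambda>0.
\end{equation}
If $f(x)\asymp e^{-\alpha x}$, we may take $a=a'=\alpha$. With $q_0:=\bar B/(\bar B+\alpha/2)<1$ we have $\cB_{\alpha/2}\le q_0^{2n}$. Since $-e_b/b\to(\sigma\sqrt\lambda,x)$ in $\mathcal H$ as $b\downarrow0$, it follows that
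\begin{equation}\label{eq:geo}
\|e_b^\perp\|\le Cq_0^n\quad(0<b\le\bar B),\qquad\eta\le Cq_0^n .
\end{equation}

\section{Investment and Hedging}

The first main result gives the cost of a finite ladder to an investor.

\begin{theorem}\label{thm_inv}
Let Assumption \ref{ass} hold and let $h=0$. As $n\to\infty$, uniformly over all ladders in $\mathcal I$,
\[
V_\infty-V_\bT\sim
\begin{cases}
\displaystyle\frac{2\varrho f(0)\psi^2}{\gamma}\int_0^T\frac{dt}{\Sigma_\alpha(t)},&\psi\ne0,\\[3ex]
\displaystyle\frac{6\varrho f(0)\kappa^2}{\gamma\sigma^2}\int_0^T\frac{dt}{\Sigma_\alpha(t)^3},&\psi=0,
\end{cases}
\]
where $\Sigma_\alpha(t)=(n+1)\alpha+2\sum_{j=1}^nB(T_j-t)$. In particular, if $\psi\neq0$,
\[
\lim_{n\to\infty}\ n\inf_{|\bT|=n}(V_\infty-V_\bT)=\frac{2\varrho f(0)\psi^2}{\gamma}\int_0^T\frac{dt}{\alpha+2B(T_+-t)} .
\]
\end{theorem}

\begin{proof}
For $a>0$ put $f_a(x):=f(x)e^{ax}$, and let $\varphi=(\psi-\xi)e^{-ax/2}$ belong to the minimizer in Proposition \ref{prop_expl}(i). By Lemma \ref{lem_ker}, the probability measures $\varphi^2dx/\Delta_a$ converge weakly to the point mass at zero, uniformly in $t$ and in the ladder.

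\medskip\noindent\textsc{Step 1:} Upper bound for $\Delta$. If $a<\alpha$, then $f_a$ is bounded and continuous. Hence
\[
\Delta\le\varrho\int_0^\infty\varphi^2f_a\,dx\sim\varrho f(0)\Delta_a .
\]

\noindent\textsc{Step 2:} Lower bound for $\Delta$. If $a>\alpha$, then $1/f_a$ is bounded and continuous. Let $\tilde\xi$ attain $\Delta$ and put $\tilde\varphi:=(\psi-\tilde\xi)e^{-ax/2}$. The functions $\varphi$ and $\tilde\varphi$ have the same inner products with $\varphi_0$ and $\varphi_1$. Therefore
\[
\Delta_a^2=\Big(\int_0^\infty\varphi\tilde\varphi\,dx\Big)^2\le\int_0^\infty\tilde\varphi^2f_a\,dx\int_0^\infty\frac{\varphi^2}{f_a}\,dx\sim\frac\Delta\varrho\cdot\frac{\Delta_a}{f(0)} .
\]

\noindent\textsc{Step 3:} Conclusion. By \eqref{eq:Da}, $\Delta_a\sim4\psi^2/\Sigma_a$ if $\psi\ne0$, and $\Delta_a\sim12\kappa^2/(\sigma^2\Sigma_a^3)$ if $\psi=0$. The quotient $\Sigma_a/\Sigma_\alpha$ lies between $1$ and $a/\alpha$. Letting $a\to\alpha$ in Steps 1 and 2 gives
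\begin{equation}\label{eq:Dasym}
\Delta(t)\sim\varrho f(0)\Delta_\alpha(t).
\end{equation}
The same argument with $(\psi,\kappa)$ replaced by $(0,1)$ shows that $\epsilon\le Cn^{-3}$. For large $n$, both $\delta^2$ and $\int_0^T\Delta\,dt$ are of order $n^{-1}$ if $\psi\ne0$, and of order $n^{-3}$ otherwise. By \eqref{eq:geo}, the error $\zeta$ in Proposition \ref{prop_red} is thus $o(\int_0^T\Delta\,dt)$, which proves the first claim. The second follows because $B$ is increasing and all maturities can be chosen arbitrarily close to $T_+$.
\end{proof}

The slow rate has a simple reason. The price of jump risk is $\psi$ for jumps of every size, so the investor would like to have the same exposure to all of them. The exposure of a bond portfolio, however, vanishes at $x=0$, and its slope there is tied to the Brownian exposure. These two restrictions produce the two terms in \eqref{eq:Da}. Even the slow convergence requires very large positions.

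\begin{proposition}\label{prop_lev}
Let Assumption \ref{ass} hold, $h=0$ and $\psi\ne0$. There are $c>0$ and $n_0$ such that $\sum_{j=1}^n|u_j^\star(t,\lambda)|\ge e^{cn}$ for every ladder with $n\ge n_0$, all $t$ and all $\lambda\ge1/n$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm_eq},
\[
\pi=\gamma\sum_ju_j^\star e_{b_j}+\nabla g^\infty+\big(\pi^\perp-(\nabla g^\infty)^\perp+\Pi\nabla w\big).
\]
The bracket has norm at most $Cn^{-1/2}$ by Lemma \ref{lem_delta}, Proposition \ref{prop_red}, \eqref{eq:geo} and \eqref{eq:Dasym}. We project this identity onto the orthogonal complement belonging to an auxiliary ladder of $m$ bonds, and apply Lemma \ref{lem_delta}, \eqref{eq:geo} and \eqref{eq:Dasym} to that ladder. For large $m$ and $\lambda\ge m^{-3}$ this gives
\[
c\,m^{-1/2}\le Cq_0^m\Big(1+\sum_j|u_j^\star|\Big)+Cn^{-1/2}.
\]
Choose $m=\lfloor c_1n\rfloor$, with $c_1>0$ so small that the last term is at most half of the left-hand side.
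\end{proof}

We turn to hedging. A ladder is judged by the endowment that it hedges worst, so we put
\[
\cR_\bT:=\sup_{\tau\in\mathcal I}\cR_\bT(\tau),\qquad\cR_n^*:=\inf_{|\bT|=n}\cR_\bT .
\]
Let $\mathsf K$ be the complete elliptic integral of the first kind and $\dn$ the Jacobi elliptic function, both parametrized by the modulus. Define
\[
y(\tau):=B(\tau-T)+\frac\alpha2,\qquad y_\pm:=y(T_\pm),\qquad\mathsf k:=\frac{y_-}{y_+},\qquad\mathsf k':=\sqrt{1-\mathsf k^2}.
\]
The number $q\in(0,1)$ and the ladder $\bT_n^*$ are given by
\begin{equation}\label{eq:ladder}
q:=\exp\Big(-2\pi\,\frac{\mathsf K(\mathsf k)}{\mathsf K(\mathsf k')}\Big),\qquad
y(T_j^*)=y_+\dn\Big(\frac{2j-1}{2n}\,\mathsf K(\mathsf k'),\ \mathsf k'\Big),\quad1\le j\le n.
\end{equation}
In \eqref{eq:ladder} only, $\pi$ denotes the circle constant.

\begin{theorem}\label{thm_hedge}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(i)]
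\item Both $(\cR_n^*)^{1/n}$ and $(\cR_{\bT_n^*})^{1/n}$ converge to $q$.
\item If $f(x)\asymp e^{-\alpha x}$, in particular for exponential jumps, then $\cR^*_n\asymp\cR_{\bT_n^*}\asymp q^n/n$ for all large $n$.
\item Suppose that $(\cR_\bT)^{1/n}\to q$ along a sequence of ladders with $n\to\infty$. Then the empirical distribution of $y(T_1),\dots,y(T_n)$ converges weakly to the law $\varpi^*$ on $[y_-,y_+]$ with density proportional to $\big((y^2-y_-^2)(y_+^2-y^2)\big)^{-1/2}$. In particular, equally spaced maturities satisfy $\liminf_n(\cR_\bT)^{1/n}>q$.
\end{enumerate}
\end{theorem}

Thus the rate and the ladder depend on the jumps only through the tail exponent $\alpha$. They do not depend on the jump intensity, the prices of risk or the stock.

We use two classical facts. The first is the solution of Zolotarev's third problem. The quantity
\[
\mathcal Z_\bT:=\max_{y_-\le y\le y_+}\ \prod_{j=1}^n\Big(\frac{y-y(T_j)}{y+y(T_j)}\Big)^2
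\]
is minimized by the points in \eqref{eq:ladder}, see \cite{wa}, and its minimum lies in $[q^n,4q^n]$, see \citet[(3.1) and Corollary 3.2]{bt}. The second concerns the Green potential $G\varpi(y):=\int\ln|(y+y')/(y-y')|\,\varpi(dy')$ of the right half-plane. Among the probability measures on $[y_-,y_+]$, the law $\varpi^*$ is the unique minimizer of the energy $\int G\varpi\,d\varpi$, and $G\varpi^*=-\frac12\ln q$ on $[y_-,y_+]$, see \citet[Section II.5]{st}.

\begin{proof}[Proof of Theorem \ref{thm_hedge}]
All constants below are independent of $\tau\in\mathcal I$. Let $d(t)$ be the value of $\|e^\perp_{B(\tau-t)}\|$ at $\lambda=1$, and let $\|d\|_2$ be its norm in $L^2(0,T)$.

\medskip\noindent\textsc{Step 1:} We show that $\cR_\bT(\tau)\asymp\|d\|_2^2$ for large $n$.

The number $\|e_b^\perp\|^2$ is a minimum of functions of the form $c_1\lambda+c_2$ with $c_1,c_2\ge0$. Hence
\[
\min(1,\lambda)\,(\ell^\infty)^2d^2\le\|(\nabla\ell^\infty)^\perp\|^2\le\max(1,\lambda)\,(\ell^\infty)^2d^2\le Cd^2,
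\]
where the last inequality uses $B(\tau-t)\ge B(T_--T)>0$. We also have $\ell^\infty\ge ce^{-\bar B\lambda}$. The function $t\mapsto\E[H_t^2e^{-2\bar B\lambda_t}\min(1,\lambda_t)]$ is continuous and positive on $[0,T]$, and $\E H_t^2\le C$. Consequently,
\[
\E\int_0^TH_t^2\|(\nabla\ell^\infty)^\perp\|^2dt\asymp\|d\|_2^2 .
\]
The function $k$ in \eqref{eq:z} satisfies $|k(t,\lambda)|\le C\delta\,d(t)$. Lemma \ref{lem_lin} and Young's convolution inequality give $|\nabla z|_2\le C\delta\|d\|_2$, and so
\[
\E\int_0^TH_t^2\|\nabla z\|^2dt\le C\delta^2\|d\|_2^2 .
\]
By \eqref{eq:Dasym}, $\delta\to0$ uniformly over ladders. Since $\ell=\ell^\infty+z$, the claim follows from \eqref{eq:R} and the triangle inequality.

\medskip\noindent\textsc{Step 2:} We show that, for every $a>0$,
\begin{equation}\label{eq:time}
\int_0^T\cB_a(t,B(\tau-t))\,dt\asymp\frac1n\,\cB_a(T,B(\tau-T)).
\end{equation}
Both sides vanish if $\tau\in\bT$. Otherwise put $b=B(\tau-t)$. The Riccati equation \eqref{eq:B} gives
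\[
\frac d{dt}\ln\frac{|b-b_j|}{b+b_j+a}=\beta+\frac{\sigma^2}2(b+b_j)+\frac{B'(\tau-t)+B'(T_j-t)}{b+b_j+a}\in[\beta,C].
\]
So the logarithmic derivative of the integrand lies in $[2\beta n,Cn]$, which implies \eqref{eq:time}.

\medskip\noindent\textsc{Step 3:} We prove (i) and (ii).

Steps 1 and 2 and \eqref{eq:blaschke} yield, for $0<a<\alpha<a'$ and large $n$,
\[
\frac cn\,\cB_{a'}(T,B(\tau-T))\le\cR_\bT(\tau)\le\frac Cn\,\cB_a(T,B(\tau-T)).
\]
Note that $\max_{\tau\in\mathcal I}\cB_\alpha(T,B(\tau-T))=\mathcal Z_\bT$. If $f(x)\asymp e^{-\alpha x}$, we take $a=a'=\alpha$ and obtain $\cR_\bT\asymp\mathcal Z_\bT/n$, which proves (ii). In general,
\[
\cB_a\le(\alpha/a)^{2n}\cB_\alpha,\qquad\cB_{a'}\ge(\alpha/a')^{2n}\cB_\alpha .
\]
Letting $a,a'\to\alpha$, we find $(\cR_\bT)^{1/n}\sim(\mathcal Z_\bT)^{1/n}$ uniformly over ladders. This proves (i).

\medskip\noindent\textsc{Step 4:} We prove (iii).

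Let $\varpi_n$ be the empirical distributions, let $\varpi$ be a weak limit point, and put $G^*:=-\frac12\ln q$. By Step 3,
\[
\min_{[y_-,y_+]}G\varpi_n=-\frac1{2n}\ln\mathcal Z_\bT\to G^*.
\]
The integral of the Green kernel over $y$ in a subinterval is continuous in $y'$. Hence the average of $G\varpi$ over any subinterval is at least $G^*$, so $G\varpi\ge G^*$ almost everywhere on $[y_-,y_+]$. As $\int G\varpi\,d\varpi^*=\int G\varpi^*d\varpi=G^*$, equality holds almost everywhere. Lower semicontinuity then gives $G\varpi\le G^*$ on all of $[y_-,y_+]$. Thus $\varpi$ has minimal energy and equals $\varpi^*$.

For maturities equally spaced over $\mathcal I$, the limit distribution has a bounded density, while that of $\varpi^*$ is unbounded. So no subsequence attains the rate $q$.
\end{proof}

\section{Small jumps and numerical results}

In the simulations of \cite{bs} the mean jump size is $0.001$. We therefore fix the ladder and let the jumps shrink, keeping $\varrho$ and $\psi$ fixed. Assumption \ref{ass} is not needed here. Put
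\[
\bar\lambda(s):=\frac{\beta\theta}{s}\,T+\Big(\lambda_0-\frac{\beta\theta}s\Big)\frac{1-e^{-sT}}{s}.
\]

\begin{theorem}\label{thm_small}
Let $h=0$ and fix a ladder of $n$ bonds. Let the jump sizes be distributed as $\varsigma U$, where $U>0$ has a density and $\E U^{2n}<\infty$. Define
\[
\chi_n:=1-\min_{c_2,\dots,c_n\in\mathbb R}\E\Big(1-\sum_{j=2}^nc_jU^j\Big)^2 .
\]
Then, as $\varsigma\downarrow0$,
\begin{align*}
E_\bT&\to p+\frac1\gamma\Big(\frac{\mu^2T}v+\kappa^2\bar\lambda(\beta)+\chi_n\varrho\psi^2T\Big),\\
\Var_\bT&\to\frac1{\gamma^2}\Big(\frac{\mu^2T}v+\kappa^2\bar\lambda(\beta+\kappa\sigma)+\chi_n\varrho\psi^2T\Big).
\end{align*}
The limits do not depend on the maturities. We have $\chi_1=0$ and $\chi_2=(\E U^2)^2/\E U^4$. If $U$ is exponentially distributed, then
\[
\chi_n=\frac{n(n-1)}{(n+1)(n+2)} .
\]
\end{theorem}

\begin{proof}
The linear equations for the first moments of $\lambda$ show that $E_\infty$ and $\Var_\infty$ converge to the stated expressions with $\chi_n$ replaced by $1$. Since $m_2\to0$, Lemma \ref{lem_delta} shows that $\eta,\epsilon\to0$ and that $\delta$ stays bounded. By Proposition \ref{prop_red}, it suffices to prove that $\Delta(t)\to\varrho\psi^2(1-\chi_n)$ for each $t$.

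We measure jumps in units of $\varsigma$. Let $\xi_j(x)$ be $(-1)^jj!$ times the divided difference of $b\mapsto e^{-bx}$ at the nodes $0,\varsigma b_1,\dots,\varsigma b_j$. Then $\xi_1,\dots,\xi_n$ form a basis of the rescaled space $\cX_t$. The mean value theorem for divided differences gives
\[
x^je^{-\varsigma\bar Bx}\le\xi_j(x)\le x^j .
\]
Hence $\xi_1'(0)=1$, $\xi_j'(0)=0$ for $j\ge2$, and $\xi_j(U)\to U^j$ in $L^2$. The slope constraint fixes the coefficient of $\xi_1$, so
\[
\Delta(t)=\varrho\min_{c_2,\dots,c_n}\E\Big(\psi-\frac{\varsigma\kappa}{\sigma}\xi_1(U)-\sum_{j=2}^nc_j\xi_j(U)\Big)^2 .
\]
As $U^2,\dots,U^n$ are linearly independent, the minimum converges to $\psi^2(1-\chi_n)$.

For standard exponential $U$ we can also compute the limit from $\Delta=\varrho\alpha\Delta_\alpha$ with $\alpha=1/\varsigma$. We have $\Sigma_\alpha/\alpha\to n+1$ and $R_\alpha/\alpha^3\to n(n+1)(n+2)/12$. Taking any $\psi\ne0$ in \eqref{eq:Da}, we obtain
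\[
1-\chi_n=\frac1{n+1}+\frac{3n}{(n+1)(n+2)} .\qedhere
\]
\end{proof}

We evaluate the limits at the parameter values of \cite{bs}. In our notation these are $T=10$, $\gamma=2$, $p=e^{0.2}$, $\mu=v=0.04$, $\beta=0.4$, $\theta=0.1$, $\sigma=0.3$, $\kappa=0.2$, $\psi=-0.2$, $\varrho=0.5$ and $\lambda_0=0.05$, with exponential jumps. Table \ref{tab} displays the results.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
&$n=1$&$n=2$&$n=3$&$n=5$&$n=10$&complete\\ \hline
$\chi_n$&$0$&$1/6$&$3/10$&$10/21$&$15/22$&$1$\\ \hline
Expectation&$1.4389$&$1.4556$&$1.4689$&$1.4866$&$1.5071$&$1.5389$\\ \hline
Variance&$0.1079$&$0.1162$&$0.1229$&$0.1317$&$0.1420$&$0.1579$\\ \hline
\end{tabular}
\medskip
\caption{Equilibrium terminal wealth in the small-jump limit}\label{tab}
\end{table}

For a single bond with maturity $15$ or $25$, their simulated expectations are $1.4379$ and $1.4373$, and the variances are $0.109$ and $0.1083$. These values are close to the first column, which involves neither the maturity nor the jumps. A second bond nearly doubles the expected gain from the longevity market, from $0.0175$ to $0.0342$, and from then on the shape of the jump distribution matters. Earning $90\%$ of the jump premium takes $38$ bonds. Such gains presuppose frictionless trading, as the positions in Proposition \ref{prop_lev} make clear.

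For hedging, take $\mathcal I=[15,25]$ and $\alpha=1000$. Then \eqref{eq:ladder} gives $q\approx10^{-9}$. Asymptotically, each further bond thus divides the minimax hedging variance by about $10^9$. For $n=3$, the ladder \eqref{eq:ladder} consists of the maturities $15.1$, $16.2$ and $19.6$.

We have not treated basis risk, heavy-tailed jumps, or densities that vanish or explode at the origin. The factor $f(0)$ in Theorem \ref{thm_inv} suggests that the exponent of $n$ changes in the last case, but we have not proved this.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Lemma \ref{lem_lin}]
\textsc{Step 1:} We prove (i), using the familiar Poisson mixture form of the CIR transition law.

For $y\ge0$, the affine transform formula reads $\cP_s^\iota e^{-y\,\cdot}(\lambda)=e^{-\lambda\Psi_s}\,\cP_s^\iota e^{-y\,\cdot}(0)$, where $\dot\Psi=\iota-\beta\Psi-\sigma^2\Psi^2/2$ and $\Psi_0=y$. Put
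\[
E_s:=\exp\Big(-\int_0^s(\beta+\iota\sigma^2B)\,dt\Big),\qquad a_s:=\frac{\sigma^2}2\int_0^sE_t\,dt,\qquad r_s:=\frac{E_s}{a_s}\le\frac2{\sigma^2s}.
\]
Solving the Riccati equation gives $\Psi_s=\iota B(s)+r_s\,a_sy/(1+a_sy)$. By uniqueness of Laplace transforms,
\begin{equation}\label{eq:series}
\cP_s^\iota k(\lambda)=e^{-\iota B(s)\lambda}\sum_{i\ge0}e^{-r_s\lambda}\frac{(r_s\lambda)^i}{i!}\int k\,d\Upsilon_{s,i}.
\end{equation}
Here $\Upsilon_{s,i}$ is the convolution of the kernel of $\cP^\iota_s$ at $\lambda=0$ with $i$ exponential laws of mean $a_s$. It has mass at most one and does not depend on $\lambda$. Differentiation in $\lambda>0$ multiplies the $i$th term by $(i-r_s\lambda)/\lambda-\iota B(s)$. The Cauchy-Schwarz inequality yields
\[
\lambda\,|\partial_\lambda\cP^\iota_sk|^2\le\big(r_s+\iota B(s)^2\lambda\big)e^{-\iota B(s)\lambda}\,\cP_s^\iota k^2\le(r_s+\bar B)\,\cP^0_sk^2 .
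\]
The jump component of $\nabla\cP^\iota_sk$ has norm at most $2\sqrt\varrho\,\sup_\lambda|\cP_s^\iota k|$. This proves (i).

\medskip\noindent\textsc{Step 2:} We show that $\cG^\iota k$ satisfies \eqref{eq:sol} for bounded Borel $k$.

By time homogeneity we may start at time zero. For $k=k(\lambda)$ and $t<s$, we claim that
\begin{equation}\label{eq:mart}
\E^\Q[I_s^\iota k(\lambda_s)\,|\,\mathcal F_t]=\cP_s^\iota k(\lambda_0)+\int_0^tI_{t'}^\iota\,\nabla\cP^\iota_{s-t'}k\cdot dM^\Q_{t'} .
\end{equation}
For $k=e^{-y\,\cdot}$ this is It\^o's formula. By \eqref{eq:series}, part (i) and dominated convergence, \eqref{eq:mart} is preserved under bounded pointwise limits of $k$. The monotone class theorem extends it to all bounded Borel $k$. Since $\lambda_s=\lambda_{s-}$ almost surely, it also holds for $t=s$.

Now apply \eqref{eq:mart} to $k(s,\cdot)$ at time $t\wedge s$ and integrate over $s\in[0,T]$. The stochastic integrals are bounded by $2\sup|k|$, so the stochastic Fubini theorem applies. By (i), the operator $\nabla$ commutes with the integral over $s$. The result is \eqref{eq:sol}.

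\medskip\noindent\textsc{Step 3:} We prove (ii).

Let $C$ be the constant in (i). Choose $C_0$ such that $C\delta\int_0^\infty s^{-1/2}e^{-C_0s}ds\le1/2$. By Lemma \ref{lem_delta}, one choice works for all ladders. The map $\bar k\mapsto k+\langle\pi^\perp,\nabla\cG^\iota\bar k\rangle$ is then a contraction on the bounded Borel functions with the norm $\sup_{t,\lambda}e^{-C_0(T-t)}|\bar k(t,\lambda)|$. Let $\bar k$ be its fixed point and $w:=\cG^\iota\bar k$. By Step 2, $w$ solves the equation. Finally, (i) gives
\[
\sup_\lambda\|\nabla w(t,\lambda)\|\le\sup_\lambda\|\nabla\cG^\iota k(t,\lambda)\|+C\delta\int_t^T(s-t)^{-1/2}\sup_\lambda\|\nabla w(s,\lambda)\|\,ds .
\]
We multiply by $e^{-C_0(T-t)}$ and apply Young's inequality to obtain $|\nabla w|_r\le2e^{C_0T}|\nabla\cG^\iota k|_r$.
\end{proof}

\end{document}
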